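# Short Proofs of the Regularity and the Karhunen–Loève Expansion of the Smooth Euler Characteristic Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we give short proofs of the two central theorems of Meng, Wang, Crawford, and Eloyan on the smooth Euler characteristic transform: its Hölder continuity in the direction, and its Karhunen–Loève expansion for random shapes. The first follows by integrating an elementary rank inequality. It needs neither the stability theorem for persistence diagrams nor a matching between diagrams. The second follows from an orthogonal projection and Parseval's identity, without Mercer's theorem. Under the original hypotheses, we also obtain a smaller Hölder constant, joint Lipschitz continuity in the direction and the level, and an explicit bound on the truncation error.

## 1 Introduction

The smooth Euler characteristic transform (SECT; Crawford et al., 2020) turns a shape into a family of curves, one for each direction. Questions about random shapes thereby become questions about functional data. Meng et al. (2025), hereafter MWCE, justified this passage through two theorems. Their Theorem 3.2 says that the SECT of a shape is a $\frac12$-Hölder map from the sphere to a Sobolev space. Their Theorem 5.1 gives the Karhunen–Loève (KL) expansion behind their two-sample tests.

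In this paper, we (i) prove the Hölder theorem directly from the definition of a persistence diagram, (ii) prove the KL expansion by elementary Hilbert space geometry, and (iii) sharpen both conclusions.

### 1.1 A Motivating Question

The existing proofs match the topological features seen in one direction with those seen in another. The SECT, however, depends only on how many features are present at each level. This raises a question: *Can the regularity of the SECT be proved by counting alone?*

We show that it can. In **Step 1**, we bound the Betti numbers in one direction from below by counting features in the other direction, and we integrate over the levels. In **Step 2**, we use the boundedness of the same counts to obtain the KL expansion.

### 1.2 Overview of Existing Proofs

Turner et al. (2014) and Curry et al. (2022) deduced continuity in the direction from the bottleneck stability theorem of Cohen-Steiner et al. (2007). MWCE take the same route. They choose an optimal bijection between two diagrams, count the matching segments that cross the boundary of a moving quadrant, and then invoke stability.

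The middle of that argument can be shortened. Chung and Lawson (2022) and Dłotko and Gurnari (2023) bound the $L^1$ distance between Betti curves by the cost of a matching. The closest result to ours is the $\chi$-averaging lemma, as stated in Cohen-Steiner and Commaret (2026, Lemma 17). If two graded diagrams with $N$ and $N'$ points are within bottleneck distance $\delta$, then their Euler curves are within $2\delta(N+N')$ in $L^1$. Combined with stability, this gives the shortest earlier route to the Hölder theorem that we know. Its difficulty lies in the stability theorem, which supplies the matching.

Our argument reaches the same $L^1$ bound with no matching. The rank inequality it uses is not new. It is a special case of the quadrant lemma, the elementary first step of Cohen-Steiner et al. (2007), and the same factorization appears in Cohen-Steiner and Commaret (2026, Proposition 16). Our observation is that integrating this inequality already gives the bound. The box lemma and the approximation and interpolation arguments in the proof of stability can all be skipped.

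For the KL expansion, MWCE check the hypotheses of the general theorem (Hsing and Eubank, 2015, Theorem 7.3.5), which rests on Mercer's theorem. We use two known ideas instead. Viewing the expansion as an orthogonal series of random variables is classical (see Steinwart, 2019). Controlling the uniform error by the eigenvalue tail through an interpolation inequality appears in Takhanov (2023), who treats differentiable kernels and starts from Mercer's theorem. For the SECT, these two ideas prove the convergence itself.

### 1.3 Overview of Contributions and Paper Organization

Our Theorem 3.1 contains Theorem 3.2 of MWCE, and our Theorem 4.1 contains their Theorem 5.1. No lemma of MWCE is used. From topology, we take the functoriality of homology and the counting formula that defines a single persistence diagram. From analysis, we take basic integration theory and the spectral theorem for compact self-adjoint operators. The diagram and the spectral theorem are already needed to state the results.

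Section 2 fixes the notation. Section 3 treats a fixed shape, Section 4 treats random shapes, and Section 5 concludes. Appendix A compares conventions for diagrams, and Appendix B contains the proofs.

## 2 Notations and Mathematical Preparations

**Topology.** Fix an o-minimal structure containing the semialgebraic sets, a dimension $d$, and numbers $R,M>0$. Put $T=2R$. A *shape* is a compact definable subset $K$ of the open ball $B(0,R)\subseteq\mathbb R^d$. For $\nu\in\mathbb S^{d-1}$ and $t\in\mathbb R$, let
$$K_t^\nu=\{x\in K : x\cdot\nu+R\le t\},\qquad \beta_k^\nu(t)=\dim H_k(K_t^\nu),$$
where homology has coefficients in $\mathbb Z_2$.

The $k$-th *persistence diagram* of $K$ in direction $\nu$, with the diagonal omitted, is the finite multiset $D_k^\nu$ of pairs $(b,e)$, $b<e\le\infty$, characterized by
$$\operatorname{rank}\big(H_k(K_s^\nu)\to H_k(K_t^\nu)\big)=\#\{(b,e)\in D_k^\nu : b\le s,\ t<e\},\qquad s\le t \tag{2.1}$$
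(Curry et al., 2022, Section 4). The map is induced by inclusion. In particular, $\beta_k^\nu(t)$ counts the pairs with $b\le t<e$.

**Function Spaces.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p([0,T])$. The space $\mathcal H=H_0^1([0,T])$ consists of the absolutely continuous functions $u$ with $u(0)=u(T)=0$ and $u'\in L^2$. Its norm is $\|u\|_{\mathcal H}=\|u'\|_2$.

For a bounded measurable function $f$, set
$$(Jf)(t)=\int_0^t f(\tau)\,d\tau-\frac tT\int_0^T f(\tau)\,d\tau .$$
Then $Jf\in\mathcal H$, and
$$\|Jf\|_{\mathcal H}\le\|f\|_2,\qquad \|(Jf)'\|_\infty\le2\|f\|_\infty,\qquad \|Jf\|_\infty\le\|f\|_1. \tag{2.2}$$
The first two bounds hold because $(Jf)'$ is $f$ minus its average. The third holds because $(Jf)(t)$ is the integral of $f$ against $\mathbf 1_{[0,t]}-t/T$, which has absolute value at most $1$.

## 3 Regularity of the Smooth Euler Characteristic Transform

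In this section, the shape is fixed and the direction varies. The Euler characteristic curve and the SECT of $K$ are
$$\chi_t^\nu(K)=\sum_{k=0}^{d-1}(-1)^k\beta_k^\nu(t),\qquad \operatorname{SECT}(K)(\nu)=J\chi^\nu,$$
where $\chi^\nu$ denotes the step function $t\mapsto\chi_t^\nu(K)$ on $[0,T]$. We impose the same hypothesis as MWCE.

**Condition 3.1.** For all $\nu\in\mathbb S^{d-1}$ and $k\in\{0,\dots,d-1\}$, we have $\#D_k^\nu\le M/d$.

Let $\mathcal S_{R,d}^M$ be the collection of shapes satisfying this condition. For these shapes $0\le\beta_k^\nu\le M/d$, so that
$$\|\chi^\nu\|_\infty\le M,\qquad \|\chi^{\nu_1}-\chi^{\nu_2}\|_\infty\le M. \tag{3.1}$$
The next lemma is Step 1 of Section 1.1.

**Lemma 3.1.** *For all $K\in\mathcal S_{R,d}^M$ and $\nu_1,\nu_2\in\mathbb S^{d-1}$,*
$$\|\chi^{\nu_1}-\chi^{\nu_2}\|_1\le4MR\,\|\nu_1-\nu_2\|.$$

Together with Eqs. (2.2) and (3.1), it gives the regularity theorem.

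**Theorem 3.1.** *Let $K\in\mathcal S_{R,d}^M$. Then $\operatorname{SECT}(K)$ takes values in $\mathcal H$, and the following hold.*

*(i) For all $\nu_1,\nu_2\in\mathbb S^{d-1}$,*
$$\|\operatorname{SECT}(K)(\nu_1)-\operatorname{SECT}(K)(\nu_2)\|_{\mathcal H}\le2M\sqrt{R\,\|\nu_1-\nu_2\|}.$$

*(ii) $\operatorname{SECT}(K)\in C^{0,\frac12}(\mathbb S^{d-1};\mathcal H)$ with respect to the geodesic distance.*

*(iii) For all $\nu_1,\nu_2\in\mathbb S^{d-1}$ and $t_1,t_2\in[0,T]$,*
$$|\operatorname{SECT}(K)(\nu_1,t_1)-\operatorname{SECT}(K)(\nu_2,t_2)|\le2M|t_1-t_2|+4MR\,\|\nu_1-\nu_2\|.$$

The bound of MWCE is $C^*\sqrt{\|\nu_1-\nu_2\|+\|\nu_1-\nu_2\|^2}$, with $(C^*)^2=48M^3R/d+64M^4R/d^2$. Part (i) removes the quadratic term. It also lowers the constant, since a nonempty shape forces $M\ge d$. Part (iii) raises their joint Hölder exponent from $\frac12$ to $1$.

**Remark 3.1.** For $d\ge2$, the exponent in (ii) is optimal. Take $K=\{x\}$ with $x\ne0$, and let $\nu_1-\nu_2$ be parallel to $x$. The two Euler curves differ by the indicator of an interval of length $h=\|x\|\,\|\nu_1-\nu_2\|$. The left side of (i) is therefore $\sqrt{h-h^2/T}$.

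## 4 Karhunen–Loève Expansion for Random Shapes

In this section, the shape is random.

**Probability Space.** Let $\mathscr F$ be any $\sigma$-algebra on $\mathcal S_{R,d}^M$ with the following property, which is Assumption 2 of MWCE.

**Assumption 1.** For each $(\nu,t)\in\mathbb S^{d-1}\times[0,T]$, the map $K\mapsto\chi_t^\nu(K)$ is $\mathscr F$-measurable.

**Lemma 4.1.** *(i) For each $\nu$, the map $(K,t)\mapsto\operatorname{SECT}(K)(\nu,t)$ is bounded and jointly measurable. (ii) The map $\operatorname{SECT}:\mathcal S_{R,d}^M\to C(\mathbb S^{d-1};\mathcal H)$ is measurable for the Borel $\sigma$-algebra of the supremum norm.*

Part (i) justifies each use of Fubini's theorem below. Part (ii) recovers Theorem 4.2 of MWCE and is not needed for the expansion.

**Mean and Covariance.** Fix a direction $\nu$ and two probability measures $\mathbb P^{(1)},\mathbb P^{(2)}$ on $\mathscr F$, possibly equal. Write $\operatorname{SECT}(\nu,t)$ for the random variable $K\mapsto\operatorname{SECT}(K)(\nu,t)$, and $m^{(j)}(t)$ for its mean under $\mathbb P^{(j)}$. As in Assumption 3 of MWCE, we require a common covariance.

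**Assumption 2.** The function $\Xi(s,t)=\operatorname{Cov}\big(\operatorname{SECT}(\nu,s),\operatorname{SECT}(\nu,t)\big)$ is the same under both measures.

Since $\Xi$ is a bounded covariance kernel, the operator $(\Xi f)(t)=\int_0^T\Xi(s,t)f(s)\,ds$ on $L^2([0,T])$ is compact, self-adjoint, and nonnegative. By the spectral theorem, the orthogonal complement of its null space has an orthonormal basis of eigenfunctions $\phi_l$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$. We use the continuous representatives, for which $(\Xi\phi_l)(t)=\lambda_l\phi_l(t)$ at every $t$. If the list is finite, sums over $l$ stop at its end.

**Karhunen–Loève Expansion.** For $j\in\{1,2\}$, define
$$Z_l^{(j)}(K)=\frac1{\sqrt{\lambda_l}}\int_0^T\big\{\operatorname{SECT}(K)(\nu,t)-m^{(j)}(t)\big\}\phi_l(t)\,dt,$$
and let
$$\theta_l=\frac1{\sqrt{2\lambda_l}}\int_0^T\big\{m^{(1)}(t)-m^{(2)}(t)\big\}\phi_l(t)\,dt.$$

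**Theorem 4.1.** *(i) Under $\mathbb P^{(j)}$, the variables $Z_l^{(j)}$ are uncorrelated, with mean $0$ and variance $1$. Moreover, $\sum_l\lambda_l<\infty$, and for every $L\ge0$,*
$$\sup_{t\in[0,T]}\mathbb E^{(j)}\Big[\operatorname{SECT}(\nu,t)-m^{(j)}(t)-\sum_{l\le L}\sqrt{\lambda_l}\,Z_l^{(j)}\phi_l(t)\Big]^2\le\Big(3M\sum_{l>L}\lambda_l\Big)^{2/3}. \tag{4.1}$$
*In particular, the left side tends to $0$ as $L\to\infty$.*

*(ii) For every $l$ and all $K^{(1)},K^{(2)}\in\mathcal S_{R,d}^M$,*
$$\frac1{\sqrt{2\lambda_l}}\int_0^T\big\{\operatorname{SECT}(K^{(1)})(\nu,t)-\operatorname{SECT}(K^{(2)})(\nu,t)\big\}\phi_l(t)\,dt=\theta_l+\frac{Z_l^{(1)}(K^{(1)})-Z_l^{(2)}(K^{(2)})}{\sqrt2}.$$

MWCE state the expansion in a direction $\nu^*$ maximizing $\|m^{(1)}-m^{(2)}\|_\infty$. Such a direction exists because this quantity is continuous in $\nu$ by Theorem 3.1(iii). Taking $\nu=\nu^*$ gives their Theorem 5.1, with an error bound in (i) and an empty exceptional set in (ii).

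**Remark 4.1.** MWCE allow zero eigenvalues in their list, but $Z_l^{(j)}$ and $\theta_l$ are defined only when $\lambda_l>0$. Omitting the zero eigenvalues loses nothing, since the proof shows that the corresponding terms of the expansion vanish almost surely.

## 5 Conclusions and Discussions

In this paper, we derived the Hölder continuity of the SECT from the fact that a linear map factoring through a space $V$ has rank at most $\dim V$. We derived the KL expansion from the fact that an orthogonal projection does not increase distances.

The proof of Lemma 3.1 uses only that two height functions are uniformly close. It therefore applies to any two functions on a common space that are within $\delta$ of each other and have finite diagrams, with $N$ and $N'$ points in total. Their Euler curves are within $2\delta(N+N')$ in $L^1$. The argument does not prove bottleneck stability itself, and it has no bearing on the injectivity of the SECT (Ghrist et al., 2018; Curry et al., 2022).

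## Appendix

## A Conventions for Persistence Diagrams

MWCE describe diagrams through births and deaths of homology classes. That description agrees with Eq. (2.1) by the $k$-triangle lemma (Cohen-Steiner et al., 2007). The lemma concerns a single function with finite-dimensional sublevel homology and finitely many homological critical values. It states that Eq. (2.1) holds whenever $s<t$ are not critical. The case of a noncritical $s=t$ follows by increasing $t$ slightly. Our proofs are unaffected by finitely many exceptional levels, so conventions at critical values do not matter.

MWCE also assign the death time $T$, rather than $\infty$, to classes that never die. All births occur before $T$, because $K$ is a compact subset of the open ball. Hence the count in Condition 3.1 is the same under both conventions.

## B Proofs

### B.1 Proof of Lemma 3.1

Let $\delta=R\|\nu_1-\nu_2\|$. Since $|x\cdot\nu_1-x\cdot\nu_2|\le\delta$ on $K$,
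$$K_{t-\delta}^{\nu_1}\subseteq K_t^{\nu_2}\subseteq K_{t+\delta}^{\nu_1}.$$
Thus $H_k(K_{t-\delta}^{\nu_1})\to H_k(K_{t+\delta}^{\nu_1})$ factors through $H_k(K_t^{\nu_2})$, and Eq. (2.1) gives
$$\beta_k^{\nu_2}(t)\ge\#\{(b,e)\in D_k^{\nu_1} : b+\delta\le t<e-\delta\}.$$
Subtracting this from $\beta_k^{\nu_1}(t)=\#\{(b,e)\in D_k^{\nu_1}: b\le t<e\}$, we get
$$\beta_k^{\nu_1}(t)-\beta_k^{\nu_2}(t)\le\sum_{(b,e)\in D_k^{\nu_1}}\big(\mathbf 1_{[b,\,b+\delta)}(t)+\mathbf 1_{[e-\delta,\,e)}(t)\big),$$
where the last indicator is zero if $e=\infty$. The right side is nonnegative and has integral at most $2\delta\,\#D_k^{\nu_1}$. Exchanging the two directions bounds the negative part in the same way. Therefore
$$\|\beta_k^{\nu_1}-\beta_k^{\nu_2}\|_1\le2\delta\,\big(\#D_k^{\nu_1}+\#D_k^{\nu_2}\big)\le4\delta M/d .$$
Summing over $k=0,\dots,d-1$ proves the lemma. ∎

### B.2 Proof of Theorem 3.1

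Each $\chi^\nu$ is bounded, so $J\chi^\nu\in\mathcal H$. Put $f=\chi^{\nu_1}-\chi^{\nu_2}$. By Eq. (2.2), Eq. (3.1), and Lemma 3.1,
$$\|Jf\|_{\mathcal H}^2\le\|f\|_2^2\le\|f\|_\infty\|f\|_1\le4M^2R\,\|\nu_1-\nu_2\|.$$
This is (i). Part (ii) follows because a chord is no longer than its arc. Part (iii) follows from $\|(J\chi^{\nu_1})'\|_\infty\le2M$ and $\|Jf\|_\infty\le\|f\|_1\le4MR\|\nu_1-\nu_2\|$. ∎

### B.3 Proof of Lemma 4.1

(i) Each $\chi^\nu$ is a step function, so $\operatorname{SECT}(\nu,t)$ is a pointwise limit of Riemann sums. These are measurable by Assumption 1. By continuity in $t$, the map in question is the pointwise limit of the jointly measurable maps $(K,t)\mapsto\operatorname{SECT}(K)(\nu,\lfloor nt\rfloor/n)$. It is bounded by $MT$, by Eqs. (2.2) and (3.1).

(ii) For $u\in\mathcal H$, the averages of $u'$ over $n$ equal subintervals converge to $u'$ in $L^2$. Hence
$$\|u\|_{\mathcal H}^2=\lim_{n\to\infty}\frac nT\sum_{i=1}^n\big|u(iT/n)-u((i-1)T/n)\big|^2 .$$
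It follows that $K\mapsto\sup_\nu\|\operatorname{SECT}(K)(\nu)-F(\nu)\|_{\mathcal H}$ is measurable for each $F\in C(\mathbb S^{d-1};\mathcal H)$, since Theorem 3.1 lets us take the supremum over a countable dense set. So preimages of balls are measurable. This suffices because $C(\mathbb S^{d-1};\mathcal H)$ is separable. ∎

### B.4 Proof of Theorem 4.1

(i) We drop the index $j$. Let $X_t=\operatorname{SECT}(\nu,t)-m(t)$, and let $X(f)=\int_0^TX_tf(t)\,dt$ for $f\in L^2([0,T])$. Fubini's theorem gives
$$\mathbb E\,X(f)=0,\qquad \mathbb E[X_tX(f)]=(\Xi f)(t),\qquad \mathbb E[X(f)X(h)]=\int_0^T(\Xi f)\,h\,dt. \tag{B.1}$$
Hence the variables $Z_l=X(\phi_l)/\sqrt{\lambda_l}$ are centered and orthonormal in $L^2(\mathbb P)$, and $\mathbb E[X_tZ_l]=\sqrt{\lambda_l}\,\phi_l(t)$. The remainder inside the brackets in Eq. (4.1) can thus be written in two ways:
$$r_t=X_t-\sum_{l\le L}\mathbb E[X_tZ_l]\,Z_l=X_t-\sum_{l\le L}X(\phi_l)\,\phi_l(t).$$
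Put $g(t)=\|r_t\|_{L^2(\mathbb P)}$.

The first form shows that $r_t$ is the projection of $X_t$ onto the orthogonal complement of $\{Z_l\}_{l\le L}$. Neither projecting nor centering increases the $L^2(\mathbb P)$ norm. So $g$ is $2M$-Lipschitz, by Theorem 3.1(iii) with $\nu_1=\nu_2$. Also $g(0)=g(T)=0$, since $X_0=X_T=0$.

To use the second form, complete $\{\phi_l\}$ by an orthonormal basis $\{\psi_i\}$ of the null space of $\Xi$. Eq. (B.1) gives $\mathbb E\,X(\psi_i)^2=0$. Applying Parseval's identity to each sample path and taking expectations, we obtain
$$\int_0^Tg(t)^2\,dt=\sum_{l>L}\mathbb E\,X(\phi_l)^2=\sum_{l>L}\lambda_l .$$
The case $L=0$ shows that $\sum_l\lambda_l<\infty$.

Finally, $|(g^3)'|\le6Mg^2$ almost everywhere. Hence, for every $t\in[0,T]$,
$$2g(t)^3=\int_0^t(g^3)'\,ds-\int_t^T(g^3)'\,ds\le6M\sum_{l>L}\lambda_l .$$
This is Eq. (4.1).

(ii) Subtract the definition of $Z_l^{(2)}(K^{(2)})$ from that of $Z_l^{(1)}(K^{(1)})$, divide by $\sqrt2$, and add $\theta_l$. ∎
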